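\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathbf e}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathrm P}
\newcommand{\D}{\mathcal D}
\newcommand{\Path}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Permutation Importance of Multivariate Random Forests with Many Outcomes:
A Sharp Threshold for Selecting More Features than Subjects}
\author{Claude}
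\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Thakar, Schick and Fu proved a sure screening property for the permutation-based variable importance measure (PVIM) of multivariate random forests. They fixed the number of outcomes and assumed that every influential feature has a sufficiently large importance. Their motivating problem, the genetics of facial images, involves many outcomes and many weak effects, and we determine what PVIM does in that setting. We consider independent binary features, Gaussian errors, and a large forest grown on small subsamples. The trees may be greedy and fully grown, with any value of \texttt{mtry}. Up to a common factor, the PVIM of each feature is shown to equal the squared length of its effect vector plus a Gaussian error. This gives $p$-values that remain accurate at Bonferroni levels. In a polygenic model with $p$ features, $d$ of them influential, $q$ outcomes and signal-to-noise ratio $\gamma$, exact selection has the sharp threshold
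\[
n^*=\frac{2(1+\gamma)}{\gamma}\,\frac{d}{\sqrt q}\,\bigl(\sqrt{\log p}+\sqrt{\log d}\bigr).
\]
No procedure succeeds below $n^*$. PVIM succeeds above $n^*$ when the node size grows polylogarithmically, and within a polylogarithmic factor of $n^*$ for any node size. A forest can therefore identify nearly $n^2$ influential features from $n$ subjects. A modified interactive-PVIM obeys the same Gaussian law and selects features that act only through interactions.
\end{abstract}

\textbf{Keywords:} Multivariate Random Forests, Permutation-based Variable Importance Measure, Exact Selection, U-statistics, Polygenic Traits

\section{Introduction}

Genetic studies of images pose an unusual feature selection problem. There are few subjects, very many candidate features, and a long outcome vector for each subject. The facial morphology data analyzed by Wang, Thakar, Schick and Fu \citep{WTSF} have 2,342 subjects, 453,273 variants and 7,160 landmarks in three dimensions. Traits of this kind are polygenic, so the influential variants may themselves outnumber the subjects.

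Filter methods such as sure independence screening \citep{FanLv,LZZ} score one feature at a time. Their theory aims to reduce the candidates to fewer than the sample size $n$. The analysis of the multivariate LASSO in \citep{OWJ} also has fewer than $n$ influential features. It is known from signal processing that many outcomes can lift this restriction in linear models. Estimators designed around sample covariances recover supports of size up to nearly $n^2$ \citep{PV,FHJC}. When every outcome has its own independent design, about $(d/n)^2\log p$ outcomes are necessary and sufficient to find $d>n$ features among $p$ \citep{RMT}.

Multivariate random forests (MRF) \citep{Breiman,Death,SegalXiao} are general-purpose tools, and much less is known about them. Convergence rates for greedy trees rely on additivity, on a sufficient impurity decrease, or on a staircase structure \citep{KT,CVFL,TKB}. They concern settings in which the regression function can be estimated. Decision stumps recover $d$ linear effects from order $d\log p$ subjects \citep{BHS}. For the permutation-based variable importance measure (PVIM), limits and a central limit theorem are available in fixed dimension \citep{RP,BDS,FSDP}. The closest work is \citep{WTSF}, which allows $p$ to grow and proves that the selected set contains the set $\D$ of influential features with probability tending to one. That theorem assumes a lower bound $c_0$ on their importances, requires $d=o(nc_0^2)$, and fixes the number $q$ of outcomes. It leaves open how large the importances are and whether noise features are rejected. Its authors name the construction of $p$-values as a problem for future work.

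In this paper we answer these questions for forests with many outcomes and independent binary features. Let $\beta_j\in\mathbb R^q$ be the main effect of feature $j$. Theorem~\ref{thm:main} shows that, simultaneously for all features,
\[
\widehat{\mathrm{PVIM}}(X^{(j)})\approx 2\rho_1\bigl(\|\beta_j\|^2+\sigma_1\zeta_j\bigr),\qquad \zeta_j\sim N(0,1).
\]
Here $\rho_1$ is the probability that a given noise feature lies on the path of a new observation, and $\sigma_1$ is of order $\sqrt q/n$ up to logarithms. Each tree may use the same outcomes to choose its splits and to compute its leaf means. From this law we obtain $p$-values, and a data-driven set $\widehat\D_n$ with the exact selection property
\[
\PP\bigl(\widehat\D_n=\D\bigr)\longrightarrow1 .
\]
In the polygenic model of Section~3, this holds down to the information-theoretic threshold, including the constant. To our knowledge, no forest importance measure was previously shown to attain such a threshold, or to select more features than there are subjects.

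The proof rests on two facts. First, the splits see the outcomes only through their Gram matrix, and the noise in this matrix hides any one direction of the outcome space. As far as any single effect is concerned, a greedy tree therefore behaves as though its splits had been chosen independently of that effect. Second, PVIM is a U-statistic whose kernel is supported on an event of probability about $1/p$. We prove a concentration inequality in which the fluctuations are proportional to this probability. The usual variance bound gives only its square root.

Section 2 describes the model and the forest and states the distributional results. Section 3 gives the sharp threshold. Section 4 discusses related ideas and the limits of the results. All proofs are in the Appendix.

\section{Methodology}

We observe independent copies $\Z_1,\dots,\Z_n$ of $\Z=(\X,\Y)$, where $\X=(X^{(1)},\dots,X^{(p)})$ and $\Y\in\mathbb R^q$. For a set $J$ of features, put $\chi_J(\x)=\prod_{j\in J}x^{(j)}$. The constants $R$ and $\lambda$ below are fixed. Everything else may vary with $n$.

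\begin{condition}\label{c:model}
The vector $\X$ is uniform on $\{-1,1\}^p$, and
\[
\Y=\sum_{1\le|J|\le R}\beta_J\,\chi_J(\X)+\varepsilon,\qquad \beta_J\in\mathbb R^q,
\]
where $\varepsilon\sim N(0,\Sigma_0)$ is independent of $\X$. We have $\Sigma_0\succeq I$ and $\Sigma:=\Cov(\Y)\preceq\lambda I$. Each feature belongs to at most $\lambda$ sets $J$ with $\beta_J\ne0$.
\end{condition}

A set $J$ with $\beta_J\neq0$ is called an \emph{effect}. The set $\D$ of influential features is the union of all effects, and $d=\mathrm{Card}(\D)$. A set disjoint from $\D$ is called \emph{null}.

As in \citep{WTSF}, the forest has $m_n$ trees, grown on independent uniform subsets $S_1,\dots,S_{m_n}$ of $k_n$ subjects. Each tree recursively splits the cube into subcubes. Its prediction $T_m(\x)$ is the mean training outcome in the leaf containing $\x$. Write $\Path(\x)$ for the set of features on the path to that leaf and $L(\x)=|\Path(\x)|$ for its depth. Let $\X^*$ be a new observation.

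\begin{condition}\label{c:tree}
The partition is a randomized function of the training features and the pairwise distances between training outcomes. Its conditional law does not depend on the order of the subjects. It is equivariant under permuting the features and under exchanging the two levels of any feature. Every leaf contains a training subject, and $\PP(L(\X^*)\ge R)\ge1/\lambda$.
\end{condition}

The main example is the multivariate CART rule, which minimizes the within-child sum of squared Euclidean distances over \texttt{mtry} random candidates and breaks ties at random. By \emph{node size $\ell$} we mean that only splits leaving at least $\ell$ subjects in each child are allowed, and that a node is terminal exactly when no candidate gives such a split. For fixed $\ell$, such as $\ell=5$, the depth requirement holds when $k_n/\log p\to\infty$ and $p\to\infty$. Indeed, all subcubes of depth $R$ then contain at least $\ell$ subjects with probability tending to one.

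The Mahalanobis criterion of \citep{WTSF} is also covered, with a Moore--Penrose inverse for singular covariance matrices. When $q\ge k_n$, whitening turns the outcomes in a node into a regular simplex. This criterion then depends only on the sizes of the children, whether the covariance matrix is computed in the parent or in each child.

\subsection{Permutation Variable Importance Measures}

Let $\widetilde\X_a^{(j,m)}$ be the feature vector of the out-of-bag subject $a$ after a uniformly random permutation of feature $j$ among the subjects outside $S_m$. The identity permutation may be excluded, as in \citep{WTSF}. The PVIM is
\begin{equation}\label{eq:pvim}
\hat\Lambda^{(j)}=\frac1{m_n}\sum_{m=1}^{m_n}\frac1{n-k_n}\sum_{a\notin S_m}
\Bigl(\|\Y_a-T_m(\widetilde\X_a^{(j,m)})\|^2-\|\Y_a-T_m(\X_a)\|^2\Bigr).
\end{equation}
It is unchanged if an intercept is added to the model.

For a function $F$ on the cube, let $\Delta_jF(\x)$ be half the difference between its values at $x^{(j)}=1$ and $x^{(j)}=-1$, and put $\Delta_J=\prod_{j\in J}\Delta_j$. For $|J|\ge2$ define
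\begin{equation}\label{eq:ipvim}
\hat\Lambda^{(J)}=\frac1{m_n}\sum_{m=1}^{m_n}\frac2{n-k_n}\sum_{a\notin S_m}
\chi_J(\X_a)\ip{\Y_a}{\Delta_JT_m(\X_a)} .
\end{equation}
For a pair, this is the sum of the two individual importances minus the joint importance, the contrast used in \citep{Ishwaran} and in the interactive-PVIM of \citep{WTSF}, with two changes. The squared error is replaced by its cross term $-2\ip{\Y}{T}$, and permuting a feature is replaced by averaging over its two levels. For $J=\{j\}$, the symbol $\hat\Lambda^{(J)}$ always means the unmodified PVIM \eqref{eq:pvim}.

\subsection{The Selection Procedure and Its Theoretical Properties}

We let the $p$ columns include $Rq$ artificial ones, generated by tossing coins. For each $r\le R$, choose disjoint sets $J_1,\dots,J_q$ of $r$ artificial features each, and put
\begin{equation}\label{eq:select}
\hat\sigma_r^2=\frac1q\sum_{l=1}^q\bigl(\hat\Lambda^{(J_l)}\bigr)^2,\qquad
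z_J=\frac{\hat\Lambda^{(J)}}{\hat\sigma_{|J|}},\qquad
\widehat\D_n=\bigcup\bigl\{J:\ 1\le |J|\le R,\ z_J>\sqrt{2|J|\log p}\bigr\}.
\end{equation}

The splitting rule enters the results through two numbers. Grow a tree on $\Z_1,\dots,\Z_{k_n}$, and let $n_i$ be the number of training subjects in the leaf of subject $i$. Define
\[
w_i=\frac{k_n2^{-L(\X_i)}}{n_i},\qquad W_{iJ}=w_i\mathbf 1\{J\subseteq\Path(\X_i)\},\qquad
\rho_J=\E W_{1J},\qquad c_J(\Z_1)=\frac{\E[W_{1J}\mid\Z_1]}{\rho_J}.
\]
Summing over the leaves shows that $\rho_J=\PP(J\subseteq\Path(\X^*))$. Let $\rho_r$ and $\kappa_r$ be the common values of $\rho_J$ and $\E c_J^2$ over null sets of size $r$. Thus $\kappa_r\ge1$ measures how unevenly the forest weights the subjects. Put
\[
\sigma_r=\frac{\sqrt{(1+\kappa_r)\tr(\Sigma^2)}}{n}.
\]
Finally, let $N(J)$ be the union of $J$ and all effects that meet $J$. Set
\[
b_J=\max\{\|\beta_I\|:I\cap N(J)\ne\emptyset\}\ \text{ if }J\subseteq\D,\qquad b_J=0\ \text{ otherwise}.
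\]
In an additive model, $b_{\{j\}}=\|\beta_j\|$.

\begin{theorem}[Gaussian law of the importance scores]\label{thm:main}
Assume Conditions~\ref{c:model} and~\ref{c:tree}, and suppose that for some fixed $\epsilon>0$:
\begin{itemize}
\item[(C1)] $k_n\le n^{-\epsilon}\min\{n,\sqrt q\}$;
\item[(C2)] $n^{1+\epsilon}q\le p\le n^\lambda$ and $d=o(p)$;
\item[(C3)] $m_n\ge n^3qp^R$.
\end{itemize}
On an extension of the probability space there are standard normal variables $\zeta_J$ with the following property. For every $C$, with probability $1-O(n^{-C})$, all sets $J$ with $1\le r=|J|\le R$ satisfy
\begin{equation}\label{eq:main}
\Bigl|\frac{\hat\Lambda^{(J)}}{2\rho_r}-\|\beta_J\|^2-\sigma_r\zeta_J\Bigr|\le n^{-\epsilon/5}(\sigma_r+b_J^2),
\qquad
\Bigl|\frac{\hat\sigma_r}{2\rho_r\sigma_r}-1\Bigr|\le n^{-\epsilon/5}.
\end{equation}
For a constant $C_0$ we have $C_0^{-1}\le p^r\rho_r\le C_0\log^rn$ and $1\le\kappa_r\le C_0\log^{r+2}n$. Moreover, $\kappa_r\to1$ in each of the following cases:
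\begin{itemize}
\item[(i)] the trees have node size $\ell$, where $\ell/\log^2n\to\infty$ and $k_n/\ell\to\infty$;
\item[(ii)] the partition does not depend on the outcomes, as for the Mahalanobis criterion.
\end{itemize}
\end{theorem}

\begin{theorem}[Inference and exact selection]\label{thm:select}
Make the assumptions of Theorem~\ref{thm:main}, and let $\Phi$ be the standard normal distribution function.
\begin{itemize}
\item[(a)] For every fixed $C$, we have $\PP(z_J>x)/(1-\Phi(x))\to1$, uniformly over $J\not\subseteq\D$ with $|J|\le R$ and over $|x|\le C\sqrt{\log p}$.
\item[(b)] Fix $\eta>0$. Suppose that every influential feature belongs to an effect $J$ with $b_J\le\lambda\|\beta_J\|$ and
\begin{equation}\label{eq:betamin}
\|\beta_J\|^2\ge(1+\eta)\,\sigma_{|J|}\bigl(\sqrt{2|J|\log p}+\sqrt{2\log d}\bigr).
\end{equation}
Then $\PP(\widehat\D_n=\D)\to1$.
\end{itemize}
\end{theorem}

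By part (a), $1-\Phi(z_{\{j\}})$ is an asymptotically valid $p$-value for the hypothesis $j\notin\D$. The Bonferroni correction of these $p$-values asymptotically controls the family-wise error rate.

\begin{remark}
The signal $2\rho_1\|\beta_j\|^2$ is at most of order $\log n/p$. With a threshold $c_0$ of this size, the requirement $d=o(nc_0^2)$ of \citep{WTSF} would force $n\gg p^2/\log^2n$. Here $p\gg n$. The lower bound on $p$ in (C2) can be arranged by adding artificial columns. For sets of size $r$, the proof uses only $m_n\ge n^3qp^r$.
\end{remark}

\begin{remark}
Suppose that the effects are disjoint pairs. Every single feature is then independent of $\Y$, so no marginal test has power. If $b_{\{j\}}^2\le n^{\epsilon/6}\sigma_1$, then \eqref{eq:main} shows that the PVIM of such a feature also has the same limit law as that of a noise feature. The score \eqref{eq:ipvim} selects these features under \eqref{eq:betamin}.
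\end{remark}

\section{A Sharp Threshold in the Polygenic Model}

Fix $\gamma>0$, and take $R=1$ and $\Sigma_0=I$. Each feature, other than the artificial ones, is influential independently with probability $d/p$. Its effect is drawn independently from $N(0,(\gamma/d)I_q)$. In this section $d$ is therefore the nominal size of $\D$, and each outcome has heritability close to $\gamma/(1+\gamma)$. Probabilities include the draw of $\D$ and of the effects. Put
\[
n^*=\frac{2(1+\gamma)}{\gamma}\,\frac d{\sqrt q}\,\bigl(\sqrt{\log p}+\sqrt{\log d}\bigr).
\]

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Assume (C1)--(C3) and $q=o(d)$, and let Condition~\ref{c:tree} hold for all values of the effects. Fix $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] In cases (i) and (ii) of Theorem~\ref{thm:main}, $\PP(\widehat\D_n=\D)\to1$ if $n\ge(1+\eta)n^*$. For every splitting rule, including CART with node size five, the same holds if $n\ge Cn^*\log^{3/2}n$ for a suitable constant $C$.
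\item[(b)] If $n\le(1-\eta)n^*$, then $\PP(\widetilde\D_n=\D)\to0$ for every estimator $\widetilde\D_n$, even one that knows $d$ and $\gamma$.
\end{itemize}
\end{theorem}

For example, take $p=n^4$ and $q=\lfloor n^{a}\rfloor$ with $0<a<2$, and let $k_n=\lfloor n^{a'}\rfloor$ with $0<a'<a/2$. Use CART splits with any \texttt{mtry} and node size $\lceil\log^3n\rceil$. Then PVIM exactly selects a set of size
\[
d\asymp\frac{n^{1+a/2}}{\sqrt{\log n}},
\]
and no method can handle a set that is larger by a constant factor than the largest one PVIM handles.

\section{Discussion}

The proof identifies the fluctuation of PVIM with a weighted, centered average of the products $X_a^{(j)}X_i^{(j)}\ip{\Y_a}{\Y_i}$ over pairs of distinct subjects. Statistics of this form go back to Haseman and Elston \citep{HE} and are used in high-dimensional testing \citep{CQ}. Out-of-bag evaluation removes the diagonal terms $a=i$. The permutation cancels the leading contribution of the large term $\|T\|^2$. What remains uses all pairs of subjects, which explains why $n^2$ is the relevant scale.

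The representation of forests as U-statistics is from \citep{MH}, and it was applied to PVIM in \citep{FSDP,WTSF}. Lemma~\ref{lem:hide} adapts two ideas from differential privacy: Wishart noise conceals a low-rank change in a matrix \citep{Sheffet}, and such concealment limits selection bias \citep{DFHPRR}. Lemma~\ref{lem:ustat} is modeled on the level-$k$ inequalities for Boolean functions \citep{OD}. Calibration by artificial features is common in practice \citep{KR}. Thresholds of the form $\sqrt{\log p}+\sqrt{\log d}$ are familiar from selection in Gaussian sequence models \citep{BNST}.

The results have definite limits. The features are independent and symmetric, so linkage disequilibrium and unequal allele frequencies are not covered. The errors are Gaussian, and the outcome covariance is well conditioned. The number of outcomes grows as a power of $n$, which excludes fixed $q$, and the subsample is a vanishing fraction of the data. In this regime a given influential feature is split on at asymptotically the same expected rate as a noise feature, and the signal in PVIM comes from the leaf means. Lastly, (C3) asks for far more trees than are used in practice, and we have not tried to optimize it.

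\appendix
\section{Proofs}

Write $k=k_n$, $\delta=n^{-\epsilon}$ and $\sigma=\sqrt q/n$. Thus $k/n$, $k/\sqrt q$ and $nq/p$ are at most $\delta$. We use $\|\cdot\|_t$ for the $L^t$ norm of a random variable, and $\E_i$ for integration over $\Z_i$ alone.

For deterministic $M$, the notation $\xi\prec M$, or $\xi=O_\prec(M)$, means that $\|\xi\|_t\le n^\eta M$ for all fixed $t\ge1$ and $\eta>0$ and all large $n$. These bounds are uniform in $J$ and in other indices. They are preserved by sums, products, conditional expectations and maxima over polynomially many terms. A quantity is \emph{negligible} if it is $O_\prec(n^{-C})$ for every $C$. An event is \emph{overwhelming} if its complement has negligible probability.

For a fixed vector $v$, the variable $\ip v\Y$ is a Gaussian plus a polynomial of degree at most $R$ in independent signs. Bonami's inequality \citep{OD} and $\Sigma\preceq\lambda I$ give
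\begin{equation}\label{eq:mom}
\|\ip v\Y\|_t\le C_t\|v\|,\qquad\text{and hence}\qquad \|\Y\|\prec\sqrt q,\quad\ip{\Y_1}{\Y_2}\prec\sqrt q .
\end{equation}
We use the following standard results, with $t\ge2$.
\begin{itemize}
\item[(R)] \emph{Rosenthal's inequality for U-statistics} \citep{GLZ}, combined with decoupling \citep{dlPG}. If $\psi$ has $s$ arguments and is centered in each, then its sum over distinct indices in $\{1,\dots,n'\}$ satisfies
\[
\E\Bigl|\sum\psi(\Z_{i_1},\dots,\Z_{i_s})\Bigr|^t\le C_{s,t}\sum_{B\subseteq\{1,\dots,s\}}(n')^{|B|+(s-|B|)t/2}\,\E\bigl[\E(\psi^2\mid\Z_B)^{t/2}\bigr].
\]
\item[(B)] \emph{Burkholder's inequality.} Martingale differences in a Hilbert space satisfy $\|\sum D_i\|_t^2\le C_t\sum\|D_i\|_t^2$.
\item[(S)] \emph{Skorokhod embedding} \citep[Theorem A.1]{HH}. A centered real martingale with square-integrable differences $D_i$ has the law of a Brownian motion at increasing times $\tau_i$. The conditional mean of $\tau_i-\tau_{i-1}$ is the conditional variance of $D_i$ given the earlier differences, and $\E(\tau_i-\tau_{i-1})^t\le C_t\E|D_i|^{2t}$.
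\item[(V)] \emph{Sample covariances} \citep[Theorem 4.6.1]{Vershynin}. Let $M$ be an $a\times b$ matrix of independent standard Gaussians or signs, with $a\le b$. For $0\le x\le\sqrt b$, we have $\|MM^\top/b-I\|\le C(\sqrt a+x)/\sqrt b$ with probability at least $1-2e^{-x^2}$.
\end{itemize}

\subsection{The Splits Hardly Depend on Any One Effect}

Let $N$ be a set of features of bounded size. Let $\Y^0$ be $\Y$ with all effects meeting $N$ removed. There are boundedly many of these effects. Let $b\le\sqrt\lambda$ be the largest of their norms. For $K=O(k)$ subjects, let $G$ and $G^0$ be the Gram matrices of $(\Y_i)_{i\le K}$ and $(\Y_i^0)_{i\le K}$. Fix a unit vector $\e$, and put $\mathcal X=(\X_i,\ip\e{\Y_i})_{i\le K}$.

\begin{lemma}\label{lem:hide}
For each fixed $\eta>0$, uniformly over functions with $|\phi|\le n^C$,
\[
\bigl|\E\phi(\mathcal X,G)-\E\phi(\mathcal X,G^0)\bigr|\le n^\eta\delta b\,\E|\phi(\mathcal X,G^0)|+\text{a negligible term}.
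\]
\end{lemma}

\begin{proof}
We may take $\eta$ small. Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$ with independent summands and $\varepsilon_i''\sim N(0,I)$. Condition on all $\X_i$ and $\varepsilon_i'$. Let $H$ be the span of $\e$, the removed effect vectors, and the vectors $\Y_i-\varepsilon_i''$. Condition also on the projections of the $\varepsilon_i''$ onto $H$. This fixes $\mathcal X$ and $\Theta=G-G^0$. Moreover, $G^0$ is a fixed matrix plus a standard $K\times K$ Wishart matrix $\mathsf W$ with $\nu=q-\dim H=q-O(k)$ degrees of freedom.

The matrix $\Theta$ is a sum of boundedly many rank-one matrices. Up to transposition, their entries have the form $\chi_I(\X_i)\ip{\beta_I}{\Y^0_{i'}}$ or $\ip{\beta_I}{\beta_{I'}}\chi_I(\X_i)\chi_{I'}(\X_{i'})$. By \eqref{eq:mom}, the nuclear norm $\vartheta$ of $\Theta$ is $O_\prec(kb)$. We may therefore assume $\vartheta\le n^\eta kb$, which gives $\vartheta/\nu=o(q^{-1/2})$.

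Let $\mathcal G$ consist of the symmetric matrices $\nu(I+\Xi)$ with
\[
\|\Xi\|\le n^\eta\sqrt{k/q},\qquad|\tr(\Theta\Xi)|\le n^\eta\vartheta/\sqrt q .
\]
With overwhelming probability, $\mathsf W$ satisfies these bounds with a factor of two to spare. The first follows from (V). For the second, diagonalize $\Theta$ and use that $v^\top\mathsf Wv$ is chi-square with $\nu$ degrees of freedom for each unit vector $v$. Hence both $\mathsf W$ and $\mathsf W+\Theta$ lie in $\mathcal G$ with overwhelming probability.

The log-density of $\mathsf W$ is $\mathcal L(w)=\frac12(\nu-K-1)\log\det w-\frac12\tr w$ plus a constant. For $w=\nu(I+\Xi)\in\mathcal G$ and $0\le\theta\le1$, we have in operator norm
\[
2\nabla\mathcal L(w-\theta\Theta)=(\nu-K-1)(w-\theta\Theta)^{-1}-I=-\Xi+O(n^{2\eta}k/q).
\]
Since $k\le\sqrt q$, it follows that
\[
|\mathcal L(w-\Theta)-\mathcal L(w)|\le Cn^{2\eta}\vartheta/\sqrt q\le Cn^{3\eta}\delta b .
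\]
On $\mathcal G$, the ratio of the densities of $\mathsf W+\Theta$ and $\mathsf W$ is thus $1+O(n^{3\eta}\delta b)$. Integrating $\phi$ proves the lemma, because $\eta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:usage}
Let $r=|J|$ and $s\le k$ be fixed. Then
\begin{equation}\label{eq:usage}
\PP\bigl(J\subseteq\Path(\X^*)\mid\Z_1,\dots,\Z_s,\X^*\bigr)\prec p^{-r},\qquad
\E[W_{1J}\mid\Z_1,\dots,\Z_s]\prec p^{-r}.
\end{equation}
If $r\le R$, the assertions of Theorem~\ref{thm:main} about $\rho_r$ and $\kappa_r$ hold, and
\begin{gather}
\rho_J=\rho_r(1+O_\prec(\delta)),\qquad c_J\prec1,\qquad\E c_J^2=\kappa_r+O_\prec(\delta),\label{eq:equal}\\
\bigl\|\E[W_{1J}\chi_J(\X_1)\Y_1]-\rho_J\beta_J\bigr\|\le O_\prec(\delta b_Jp^{-r})+\text{a negligible term}.\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Depths and weights.} A tree has at most $k$ leaves, so $\PP(L(\X^*)\ge l)\le k2^{-l}$. Hence $\|L(\X^*)\|_t\le C_t\log n$. There are $e^{O(\log^2n)}$ subcubes of depth at most $\log_2k$. By Chernoff's bound, with overwhelming probability every subcube with expected count at least $C\log^2n$ contains at least half that count. On this event $w_1\le C\log^2n$. We also have $w_1\le k2^{-L(\X_1)}$. Therefore $w_1L(\X_1)^r\le Ck$ always, and
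\begin{equation}\label{eq:weight}
w_1L(\X_1)^r\le C\log^{r+2}n\quad\text{with overwhelming probability}.
\end{equation}

\textbf{Proof of \eqref{eq:usage}.} We may assume $s\ge1$. First let $J$ be null. Group the null features by their values in $\X_1,\dots,\X_s,\X^*$. With overwhelming probability, each of the $2^{s+1}$ groups has at least $p/C$ members. Permutations within groups preserve the conditional law of the data. By Condition~\ref{c:tree}, at least $p^r/C$ sets then have the same two conditional expectations as $J$. A path of depth $L$ contains at most $L^r$ sets of size $r$. Summing over these sets and using the preceding paragraph proves \eqref{eq:usage}.

For general $J$ and an integer $t$, take $t$ subsamples that share $\Z_1,\dots,\Z_s$ and are otherwise independent, and grow a tree on each. The $t$-th moment of either quantity in \eqref{eq:usage} is the expectation of a product over these trees. After averaging over $\X^*$ and the randomization of the trees, this product is a nonnegative function of the features and the Gram matrix of at most $tk$ subjects. Apply Lemma~\ref{lem:hide} with $N=J$. Up to a factor $1+O_\prec(\delta)$ and a negligible term, the moment equals its value in the model for $\Y^0$. In that model $J$ is null, so \eqref{eq:usage} follows.

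\textbf{Proof of \eqref{eq:equal}.} Apply the same comparison, with $s=1$ and $t=1,2$, both to $W_{1J}$ and to $W_{1J_0}$ for a null set $J_0$ of size $r$. In the model for $\Y^0$ these two sets have equal moments. In the true model their moments therefore agree up to a factor $1+O_\prec(\delta)$ and a negligible term. Since $\sum_{|J|=r}\rho_J=\E\binom{L(\X^*)}r\ge1/\lambda$, we obtain
\begin{equation}\label{eq:rho}
\binom pr\rho_r=(1+o(1))\,\E\binom{L(\X^*)}r .
\end{equation}
This gives the bounds on $\rho_r$ and allows the negligible terms to be absorbed. Together with \eqref{eq:usage}, it proves \eqref{eq:equal}.

\textbf{The constant $\kappa_r$.} By Condition~\ref{c:tree}, $c_J$ is the same function $c$ for all null sets of size $r$, and $c$ does not depend on the null coordinates. Hence
\begin{equation}\label{eq:c}
\binom{p-d}r\rho_r\,c(\Z_1)\le\E\Bigl[w_1\binom{L(\X_1)}r\Bigm|\Z_1\Bigr].
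\end{equation}
By \eqref{eq:weight} and \eqref{eq:rho}, $c\le C\log^{r+2}n$ up to a negligible term. As $\E c=1$, this bounds $\kappa_r$. In case (ii), the symmetry in the levels of all features makes $c$ constant, so $\kappa_r=1$.

In case (i), Chernoff's bound shows that, with overwhelming probability, all subcubes with expected count at least $\ell/4$ have counts within a factor $1+o(1)$ of their expectations. No node can then have expected count below $\ell/2$. Thus $w_1=1+o(1)$, and all depths are at most $\log_2(2k/\ell)$. A node with expected count at least $4\ell$ is split unless all its candidates already lie on its path. This happens somewhere in the tree with probability $O(k\log k/p)=o(1)$. So all leaves have depth $\log_2(k/\ell)+O(1)$ with probability tending to one. Now \eqref{eq:rho} and \eqref{eq:c} give $c\le1+o(1)$ up to a negligible term, and $\kappa_r\to1$.

\textbf{Proof of \eqref{eq:mean}.} If $J$ contains a null feature, then $\beta_J=0$, and reversing the signs of that column shows that the expectation vanishes.

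Otherwise take $N=N(J)$ and any unit vector $\e$. Let $W^0_{1J}$ be the weight in the tree grown from $\Y^0$. Truncate $\ip\e{\Y_1}$ at $n^\eta$ and apply Lemma~\ref{lem:hide}. It shows that replacing $W_{1J}$ by $W^0_{1J}$ in $\E[W_{1J}\chi_J(\X_1)\ip\e{\Y_1}]$ causes an error of the order allowed in \eqref{eq:mean}. Now
\[
\chi_J(\X_1)\Y_1=\beta_J+\sum_{I\ne J}\beta_I\chi_{I\triangle J}(\X_1)+\chi_J(\X_1)\varepsilon_1 .
\]
For every effect $I\ne J$, the set $I\triangle J$ meets $N(J)$. Reversing a column in $N(J)$ changes neither the outcomes $\Y_i^0$ nor the conditional law of $W^0_{1J}$. Every term after the first therefore has zero expectation against $W^0_{1J}$. Finally, $\E W^0_{1J}=\rho_J(1+O_\prec(\delta))$ by Lemma~\ref{lem:hide}. Taking the supremum over $\e$ proves \eqref{eq:mean}.
\end{proof}

\subsection{U-statistics Supported on Rare Events}

Consider a real kernel $h(\Z_\circ;\Z_1,\dots,\Z_K)$, where $K\in\{k-1,k\}$. Here $\Z_\circ$ stands for a bounded number of \emph{marked} observations, and $h$ is symmetric in the others. Let $U(h)$ be its average over all assignments of distinct subjects to its arguments. The Hoeffding decomposition in the unmarked arguments is
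\[
h=\sum_{s=0}^K\sum_{|I|=s}h_s(\Z_\circ;\Z_I),\qquad h_s=\prod_{i\le s}(1-\E_i)\prod_{s<i\le K}\E_i\,h .
\]
Let $h_{\ge s}$ be the sum of the levels from $s$ onward, and put
\[
[h]_{s,u}=\E[h_s^2\mid\Z_\circ,\Z_1,\dots,\Z_u]^{1/2}.
\]
For $n^{-C}\le M\le n^C$, say that $h$ has \emph{size} $M$ if $h\prec n^{C}$ for some $C$ and $[h]_{s,u}\prec Mk^{-(s-u)/2}$ for all fixed $0\le u\le s\le K$. Sizes add under sums of kernels. They are preserved by integrating out a marked argument, and by multiplying by a function of $\Z_\circ$ that is $O_\prec(1)$.

\begin{lemma}\label{lem:ustat}
\begin{itemize}
\item[(a)] If $h\prec n^C$ and $\E[\,|h|\mid\Z_\circ,\Z_1,\dots,\Z_s]\prec M$ for every fixed $s$, then $h$ has size $M$.
\item[(b)] If $h$ has size $M$ and is centered in $v$ of its marked arguments, then for every fixed $s\ge0$,
\[
U(h_{\ge s})\prec Mn^{-v/2}(k/n)^{s/2}.
\]
\end{itemize}
\end{lemma}

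\begin{proof}
(a) We use downward induction on $u$. The case $u=s$ follows directly from the hypothesis. For $u<s$, let $\mathcal F$ be generated by $\Z_\circ,\Z_1,\dots,\Z_u$, and put
\[
\tilde h=\prod_{i\le u}(1-\E_i)h,\qquad
H=\sum_{\substack{I\subseteq\{u+1,\dots,K\}\\|I|=s-u}}h_s(\Z_\circ;\Z_1,\dots,\Z_u,\Z_I),\qquad
\xi=k^{(s-u)/2}[h]_{s,u}.
\]
The hypothesis gives $\E[\,|\tilde h|\mid\mathcal F]\prec M$. By orthogonality,
\[
\E[\tilde hH\mid\mathcal F]=\binom{K-u}{s-u}[h]_{s,u}^2\ge\xi^2/C .
\]
Applying (R) conditionally on $\mathcal F$ gives
\[
\E[\,|H|^t\mid\mathcal F]\le C_t\xi^t+C_tk^s\sum_{u<u'\le s}\E\bigl[(k^{(s-u')/2}[h]_{s,u'})^t\mid\mathcal F\bigr].
\]
By the induction hypothesis and Markov's inequality with large $t$, the event $|H|\le n^\eta(\xi+M)$ is overwhelming. Up to a negligible term, we therefore have
\[
\xi^2\le Cn^\eta(\xi+M)\,\E[\,|\tilde h|\mid\mathcal F].
\]
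Solving this quadratic inequality gives $\xi\prec M$.

(b) Level $s$ contributes $\binom KsU(h_s)$. Decompose $h_s$ in the marked arguments as well. Each piece has $v'\ge v$ marked arguments and is centered in all its arguments. Apply (R) to such a piece. A set $B$ containing $a$ marked and $u$ unmarked arguments contributes to the $L^t$ norm at most
\[
Ck^sn^{-v'-s}\,n^{(a+u)/t}\,n^{(v'-a+s-u)/2}\,\bigl\|[h]_{s,u}\bigr\|_t
\le Cn^{\eta+(a+u)/t}Mn^{-(v'+a)/2}(k/n)^{(s+u)/2}.
\]
Since $t$ can be taken arbitrarily large, every fixed level obeys the stated bound.

It remains to bound the tail. Fix the marked subjects, and let $n'=n-O(1)$ be the number of other subjects. The average of $h_{\ge s_0}$ over those subjects has second moment
\[
\sum_{s\ge s_0}\binom Ks^2\binom{n'}s^{-1}\E h_s^2\le(K/n')^{s_0}\,\E h^2 .
\]
Hence $\|U(h_{\ge s_0})\|_2\le n^C(2\delta)^{s_0/2}$. Subtracting the first $s_0$ levels from $U(h)$ also gives $U(h_{\ge s_0})\prec n^C$. In both bounds $C$ does not depend on $s_0$. Interpolate between $L^2$ and $L^{2t}$. For a sufficiently large fixed $s_0$, this makes $\|U(h_{\ge s_0})\|_t$ smaller than any prescribed power of $1/n$.
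\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $J$ with $|J|=r\le R$, and define
\begin{gather*}
A_i=\chi_J(\X_i)\Y_i-\beta_J,\qquad
B_i=c_J(\Z_i)\chi_J(\X_i)\Y_i-\E[c_J(\Z)\chi_J(\X)\Y],\\
Q_J=\frac1{n(n-1)}\sum_{a\ne i}\ip{A_a}{B_i}.
\end{gather*}
We prove three statements:
\begin{itemize}
\item[(I)] $\hat\Lambda^{(J)}/(2\rho_r)=\|\beta_J\|^2+Q_J+O_\prec\bigl(\delta^{1/2}(\sigma+b_J^2)\bigr)$;
\item[(II)] $Q_J=\sigma_r\zeta_J+O_\prec(\delta^{1/4}\sigma)$ for a standard normal variable $\zeta_J$;
\item[(III)] $\hat\sigma_r^2=(2\rho_r\sigma_r)^2\bigl(1+O_\prec(\delta^{1/2})\bigr)$.
\end{itemize}
We have $\sigma\le\sigma_r\prec\sigma$, and there are polynomially many sets $J$. These statements therefore imply \eqref{eq:main} by Markov's inequality and a union bound. The other assertions were proved in Lemma~\ref{lem:usage}. Note also that $Q_J\prec\sigma$, by (R) and \eqref{eq:mom}.

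\medskip\noindent\textbf{Proof of (I).}
All kernels below are averaged over the internal randomization of the tree. For a function $F$ on the cube, let $\hat F_J$ be the uniform average of $\chi_JF$. This is also the uniform average of $\Delta_JF$. For a tree grown on $S$,
\[
\hat T_J=\frac1k\sum_{i\in S}W_{iJ}\chi_J(\X_i)\Y_i .
\]
Let $\alpha_J(\x)$ be the fraction of the $2^r$ points agreeing with $\x$ outside $J$ whose paths contain $J$. The operator $\Delta_J$ annihilates the indicator of any leaf whose path does not contain $J$. So, if $F$ is constant on the leaves,
\begin{equation}\label{eq:delta}
|\Delta_JF(\x)|\le\alpha_J(\x)\max|F| .
\end{equation}
By \eqref{eq:usage}, $\E[\alpha_J(\X^*)\mid\X^*,\Z_1,\dots,\Z_s]\prec p^{-r}$.

\emph{Step 1: passing to infinitely many trees.}
Given the data, the contributions of the trees are independent and identically distributed. By \eqref{eq:delta}, each is bounded in absolute value by $C\bar\alpha\max_i\|\Y_i\|^2$, where $\bar\alpha\in[0,1]$ is the out-of-bag average of $\alpha_J$. Lemma~\ref{lem:ustat} gives $\E[\bar\alpha\mid\Z_1,\dots,\Z_n]\prec p^{-r}$. By Bernstein's inequality and (C3), $\hat\Lambda^{(J)}$ differs from its conditional expectation $\bar\Lambda^{(J)}$ by
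\[
O_\prec\bigl(q\sqrt{p^{-r}/m_n}+q/m_n\bigr)=O_\prec(p^{-r}\sigma n^{-1/2}).
\]
For $r\ge2$, with $a$ the out-of-bag subject,
\begin{equation}\label{eq:split}
\tfrac12\bar\Lambda^{(J)}=U\bigl(\chi_J(\X_a)\ip{\Y_a}{\hat T_J}\bigr)+U\bigl(\chi_J(\X_a)\ip{\Y_a}{\Delta_JT(\X_a)-\hat T_J}\bigr).
\end{equation}
We analyze the right side for every $r\ge1$, and return to the permutation in Step 4.

\emph{Step 2: the first term.}
Mark $a$ and one training subject $i$. Put $\xi=W_{iJ}\chi_J(\X_i)\Y_i$ and $V=\E_i\xi$. The first term of \eqref{eq:split} equals
\[
U(\ip{\beta_J}\xi)+U(\ip{A_a}V)+U(\ip{A_a}{\xi-V}).
\]

For a unit vector $\e$, the kernel $\ip\e\xi$ has size $p^{-r}$, by \eqref{eq:mom}, \eqref{eq:usage} and Lemma~\ref{lem:ustat}(a). Its level zero gives an average of $n$ independent variables that are $O_\prec(p^{-r})$. Lemma~\ref{lem:ustat}(b) bounds the higher levels. With \eqref{eq:mean}, we get, up to a negligible term,
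\[
U(\ip{\beta_J}\xi)=\rho_J\|\beta_J\|^2+p^{-r}O_\prec\bigl(\delta b_J^2+b_J\sqrt{k/n}\bigr).
\]

Truncating $\ip\e{\Y_i}$ at $n^\eta$ shows that $\|V\|=\sup_\e\ip\e V\le n^\eta\E_iW_{iJ}$, up to a negligible term. Since $A_a$ is independent of $V$, Minkowski's inequality, \eqref{eq:mom} and \eqref{eq:usage} verify the hypothesis of Lemma~\ref{lem:ustat}(a) for $\ip{A_a}V$ with $M=p^{-r}$. This kernel is centered in $a$. Its level zero is $\ip{A_a}{\E\xi}$, and $\|\E\xi\|$ is controlled by \eqref{eq:mean}. Hence
\[
U(\ip{A_a}V)\prec p^{-r}\bigl(b_J/\sqrt n+\sqrt k/n\bigr).
\]

The kernel $\ip{A_a}{\xi-V}$ has size $p^{-r}\sqrt q$, because $\ip{A_a}{\Y_i}\prec\sqrt q$. It is centered in both marked arguments, and its level zero is $\rho_J\ip{A_a}{B_i}$. Hence
\[
U(\ip{A_a}{\xi-V})=\rho_JQ_J+O_\prec\bigl(p^{-r}\sigma\sqrt{k/n}\bigr).
\]

Now $k/n\le\delta\sigma$, so $b_J\sqrt{k/n}\le\delta^{1/2}(\sigma+b_J^2)$. Also $\sqrt k/n\le\delta\sigma$. By \eqref{eq:equal}, the first term of \eqref{eq:split}, divided by $\rho_r$, has the expansion claimed in (I).

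\emph{Step 3: the second term.}
Let $F$ be one coordinate of $T$, or its square, so that $\max|F|\prec1$. We claim that
\begin{equation}\label{eq:gain}
\Delta_JF(\X_a)-\hat F_J\quad\text{has size }p^{-r-1/2}.
\end{equation}
For $l\notin J$, the kernel $\Delta_{J\cup\{l\}}F(\X_a)$ has size $p^{-r-1}$. This follows from \eqref{eq:delta}, \eqref{eq:usage} and Lemma~\ref{lem:ustat}(a), after truncating $\max|F|$. For a Hilbert-valued function $\Psi$ on the cube, revealing one coordinate at a time and applying (B) gives
\[
\|\Psi-\E\Psi\|_t^2\le C_t\sum_l\|\Delta_l\Psi\|_t^2 .
\]
Fix $\Z_1,\dots,\Z_u$, and let $\Psi(\x)$ be the level-$s$ projection of $\Delta_JF(\x)$, viewed as an element of $L^2(\Z_{u+1},\dots,\Z_s)$. Apply the last inequality, and integrate over $\Z_1,\dots,\Z_u$ with Minkowski's inequality. The terms with $l\in J$ vanish, and there are at most $p$ others. This proves \eqref{eq:gain}.

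Summing over the $q$ coordinates, the second kernel in \eqref{eq:split} has size $qp^{-r-1/2}$. Its part that is centered in $a$ contributes
\begin{equation}\label{eq:rem}
O_\prec\bigl(qp^{-r-1/2}n^{-1/2}\bigr)=O_\prec\bigl(p^{-r}\sigma\sqrt{nq/p}\bigr)=O_\prec(p^{-r}\sigma\delta^{1/2}).
\end{equation}
Since $\chi_J\Delta_JT=\sum_{I\supseteq J}\hat T_I\chi_I$, its mean over $\Z_a$ is $\sum_{I\supsetneq J}\ip{\beta_I}{\hat T_I}$. This sum has boundedly many nonzero terms. As in Step 2, each contributes $O_\prec(p^{-r-1})$, and $1/p\le\delta\sigma$. This proves (I) for $r\ge2$.

\emph{Step 4: the permutation.}
Let $J=\{j\}$ and $F=\|T\|^2$. Giving subject $a$ the value $X^{(j)}_{a'}$ increases its squared error by
\[
\bigl(X_a^{(j)}-X_{a'}^{(j)}\bigr)\bigl(2\ip{\Y_a}{\Delta_jT(\X_a)}-\Delta_jF(\X_a)\bigr).
\]
Up to a deterministic factor $1+O(1/n)$, $\bar\Lambda^{(j)}$ is the U-statistic with this kernel, where $a$ and $a'$ are distinct out-of-bag subjects. The first factor sums to zero over ordered out-of-bag pairs. We may therefore replace $\Delta_jF(\X_a)$ by $\Delta_jF(\X_a)-\hat F_J$ without changing the statistic.

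The kernel $2X_a^{(j)}\ip{\Y_a}{\Delta_jT(\X_a)}$ was treated in Steps 2 and 3. By \eqref{eq:gain}, each of
\[
X_a^{(j)}\bigl(\Delta_jF(\X_a)-\hat F_J\bigr),\qquad
X_{a'}^{(j)}\bigl(\Delta_jF(\X_a)-\hat F_J\bigr),\qquad
X_{a'}^{(j)}\ip{\Y_a}{\Delta_jT(\X_a)-\hat T_J}
\]
has size $qp^{-3/2}$. Each is centered in a marked argument, so \eqref{eq:rem} applies. The only kernel left is $X_{a'}^{(j)}\ip{\Y_a}{\hat T_J}$, which we split as in Step 2. The part $X_{a'}^{(j)}\ip{\Y_a}V$ has size $1/p$ and is centered in $a$ and $a'$. The part $X_{a'}^{(j)}\ip{\Y_a}{\xi-V}$ has size $\sqrt q/p$ and is centered in $a$, $a'$ and $i$. Together they contribute $O_\prec(p^{-1}\sigma(q^{-1/2}+n^{-1/2}))$. This completes the proof of (I).

\medskip\noindent\textbf{Proof of (II).}
We first compute the variance. Write $\Y=\Pi\psi$, where $\psi$ lists the variables $\chi_I(\X)$ for all effects $I$ and $q$ independent standard Gaussians. Then $\Pi\Pi^\top=\Sigma$. By Condition~\ref{c:model}, a nonempty set is the symmetric difference of only boundedly many pairs of effects. Each product of two entries of $\psi$ is therefore correlated with only boundedly many such products. It follows that $\Var(\Y^\top M\Y)\le C\|M\|_F^2$ for every matrix $M$, where $\|\cdot\|_F$ is the Frobenius norm. By duality and the Cauchy--Schwarz inequality,
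\[
\bigl\|\E[\theta\Y\Y^\top]-(\E\theta)\Sigma\bigr\|_F\le C\|\theta\|_2\prec1\qquad\text{for }\theta=c_J\text{ and }\theta=c_J^2 .
\]
The means subtracted in $A_i$ and $B_i$ have norm $O_\prec(1)$, by \eqref{eq:mom}. So the matrices $\E AA^\top$, $\E BA^\top$ and $\E BB^\top$ are within Frobenius distance $O_\prec(1)$ of $\Sigma$, $\Sigma$ and $(\E c_J^2)\Sigma$. Since $\tr(\Sigma^2)\asymp q$, \eqref{eq:equal} gives
\begin{equation}\label{eq:var}
\E Q_J^2=\frac{\tr(\E AA^\top\,\E BB^\top)+\tr\bigl((\E BA^\top)^2\bigr)}{n(n-1)}=\sigma_r^2\bigl(1+O_\prec(\delta)\bigr).
\end{equation}

Put $\Upsilon_i=(A_i,B_i)$ and $\tilde\Upsilon_i=(B_i,A_i)$, as vectors in $\mathbb R^{2q}$. Then $n(n-1)Q_J$ is the sum of the martingale differences
\[
D_i=\Bigl\langle\tilde\Upsilon_i,\sum_{a<i}\Upsilon_a\Bigr\rangle .
\]
For fixed $v$ we have $\ip v{\Upsilon_i}\prec\|v\|$. Hence $\Gamma=\Cov(\tilde\Upsilon_i)$ has operator norm $O_\prec(1)$, and (B) gives $D_i\prec\sqrt{nq}$. Given $\Z_1,\dots,\Z_{i-1}$, the variance of $D_i$ is
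\[
\sum_{a<i}\Upsilon_a^\top\Gamma\Upsilon_a+\sum_{\substack{a,a'<i\\a\ne a'}}\Upsilon_a^\top\Gamma\Upsilon_{a'}=\E D_i^2+O_\prec\bigl(q\sqrt n+n\sqrt q\bigr).
\]
Here we applied (R) to diagonal terms that are $O_\prec(q)$ and to off-diagonal terms that are $O_\prec(\sqrt q)$. By Jensen's inequality, the same estimate holds when we condition only on $D_1,\dots,D_{i-1}$.

Normalize the martingale to have total variance one and apply (S), with Brownian motion $\mathcal B$. The increments of $\tau_i$ are $O_\prec(1/n)$, and their conditional means sum to $1+O_\prec(n^{-1/2}+q^{-1/2})$. By (B), $\tau_n-1\prec\delta^{1/2}$. The Brownian maximal inequality then gives $\mathcal B(\tau_n)-\mathcal B(1)\prec\delta^{1/4}$. Take $\zeta_J=\mathcal B(1)$, and transfer this coupling, separately for each $J$, to an extension of the original space. With \eqref{eq:var}, this proves (II).

\medskip\noindent\textbf{Proof of (III).}
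For a null set $J$, the function $c_J=c$ does not depend on the null coordinates, and
\[
n(n-1)Q_J=\sum_{a<i}\bigl(c(\Z_a)+c(\Z_i)\bigr)\chi_J(\X_a)\chi_J(\X_i)\ip{\Y_a}{\Y_i}.
\]
Given the outcomes and the influential columns, $Q_{J_1},\dots,Q_{J_q}$ are independent. Their common conditional second moment is
\[
\frac1{n^2(n-1)^2}\sum_{a<i}\bigl(c(\Z_a)+c(\Z_i)\bigr)^2\ip{\Y_a}{\Y_i}^2 .
\]
The summands are $O_\prec(q)$. By the Hoeffding decomposition and (R), this expression equals $\E Q_J^2+O_\prec(\sigma^2n^{-1/2})$. Applying (B) conditionally and using \eqref{eq:var} gives $q^{-1}\sum_lQ_{J_l}^2=\sigma_r^2(1+O_\prec(\delta^{1/2}))$. Statement (III) now follows from (I), since $b_{J_l}=0$. \qed

\subsection{Proof of Theorem~\ref{thm:select}}

The event $\max_J|\zeta_J|\le\log n$ is overwhelming. By \eqref{eq:main}, so is the event that, for all $J$,
\[
\Bigl|z_J-\zeta_J-\frac{\|\beta_J\|^2}{\sigma_{|J|}}\Bigr|\le n^{-\epsilon/6}\Bigl(1+\frac{b_J^2}{\sigma_{|J|}}\Bigr).
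\]
For $J\not\subseteq\D$ this reads $|z_J-\zeta_J|\le n^{-\epsilon/6}$. When $|x|\le C\sqrt{\log p}$, the tail $1-\Phi(x)$ is at least a fixed power of $1/n$. Shifting $x$ by $n^{-\epsilon/6}$ changes it by a factor $1+o(1)$. This proves (a).

By (a), the probability of selecting some $J\not\subseteq\D$ is at most
\[
(1+o(1))\sum_{r\le R}p^r\bigl(1-\Phi(\sqrt{2r\log p})\bigr)\longrightarrow0 .
\]
Next choose at most $d$ effects that cover $\D$ and satisfy the hypothesis of (b). On the overwhelming event above, one of them can be missed only if
\[
\zeta_J\le-\sqrt{2\log d}-\tfrac\eta2\sqrt{2\log p}.
\]
Each such event has probability at most $d^{-1}p^{-\eta^2/4}$. A union bound proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

By (C1) and (C2), $q$ is at least a fixed positive power of $p$, and hence so is $d$.

\medskip\noindent\textbf{Proof of (a).}
Use binomial and chi-square tail bounds, (V), and $q=o(d)$. With probability tending to one,
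\[
\mathrm{Card}(\D)=(1+o(1))d,\qquad\min_{j\in\D}\|\beta_j\|^2=(1+o(1))\frac{\gamma q}d,\qquad\|\Sigma-(1+\gamma)I\|=o(1).
\]
Condition on any sequence of such draws. Condition~\ref{c:model} holds after enlarging $\lambda$, and
\[
\sigma_1=(1+o(1))(1+\gamma)\frac{\sqrt{(1+\kappa_1)q}}n .
\]
Thus \eqref{eq:betamin} holds, with $\eta/2$ in place of $\eta$, whenever $n\ge(1+\eta)\sqrt{(1+\kappa_1)/2}\;n^*$. Theorem~\ref{thm:select}(b) and the bounds on $\kappa_1$ give both claims.

\medskip\noindent\textbf{Proof of (b).}
Additional subjects cannot lower the best probability of success, so we may take $n=\lfloor(1-\eta)n^*\rfloor$. Both $n$ and $d/n$ are then at least fixed positive powers of $p$. A posterior mode maximizes the probability of success. It therefore suffices to show that, with probability tending to one, $\D$ is not a posterior mode.

Let $x_j\in\{-1,1\}^n$ be the $j$-th feature column, and let $\mathsf Y$ be the $n\times q$ outcome matrix. Given the features and $\D$, the columns of $\mathsf Y$ are independent with law $N(0,\mathsf K)$, where
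\[
\mathsf K=I+\frac\gamma d\sum_{j\in\D}x_jx_j^\top .
\]
By (V) and Chernoff bounds, there is a constant $c>0$ such that, with probability tending to one, $\mathrm{Card}(\D)=(1+O(p^{-c}))d$, $\|\mathsf K-(1+\gamma)I\|\le p^{-c}$, and $|x_j^\top x_l|\le np^{-c}$ for all $j\ne l$. Condition on features and a set $\D$ with these properties. Then
\[
x_j^\top\mathsf K^{-1}x_l=\frac n{1+\gamma}\bigl(\mathbf 1\{j=l\}+O(p^{-c})\bigr).
\]
Define
\[
g_j=\frac{\mathsf Y^\top\mathsf K^{-1}x_j}{(x_j^\top\mathsf K^{-1}x_j)^{1/2}}\sim N(0,I_q),\qquad v_j=\frac{\|g_j\|^2-q}{\sqrt{2q}} .
\]
Cram\'er's moderate deviation theorem gives $\PP(\pm v_j>x)=(1+o(1))(1-\Phi(x))$ for $0\le x=o(q^{1/6})$. This range includes $x=O(\sqrt{\log p})$.

For $j\ne l$, write $g_l=\varrho g_j+\sqrt{1-\varrho^2}\,g'$, where $\varrho=O(p^{-c})$ and $g'\sim N(0,I_q)$ is independent of $g_j$. Then
\[
\|g_l\|^2-\|g'\|^2=\varrho^2\bigl(\|g_j\|^2-\|g'\|^2\bigr)+2\varrho\sqrt{1-\varrho^2}\,\ip{g_j}{g'}\prec p^{-c}\sqrt q .
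\]
At levels $O(\sqrt{\log p})$, the joint tail probabilities of $v_j$ and $v_l$ therefore factor up to $1+o(1)$, uniformly in $j\ne l$. Apply Chebyshev's inequality to the numbers of exceedances, whose means tend to infinity. With probability tending to one, there are a non-artificial feature $l\notin\D$ and a feature $j\in\D$ such that
\[
v_l\ge(1-\eta/2)\sqrt{2\log p},\qquad v_j\le-(1-\eta/2)\sqrt{2\log d}.
\]
We also have $\max_i|v_i|=O(\sqrt{\log p})$ with probability tending to one.

Put $\theta_i=(\gamma/d)\,x_i^\top\mathsf K^{-1}x_i$. Then $\theta_i\sqrt{q/2}=\mu(1+O(p^{-c}))$, where
\[
\mu=\frac{\gamma n\sqrt{q/2}}{(1+\gamma)d}=(1-\eta+o(1))\bigl(\sqrt{2\log p}+\sqrt{2\log d}\bigr).
\]
By the rank-one formulas for determinants and inverses, adding feature $i$ to $\D$ (upper signs) or deleting it (lower signs) changes the log-likelihood by
\[
-\frac q2\log(1\pm\theta_i)\pm\frac{\theta_i\|g_i\|^2}{2(1\pm\theta_i)}=\pm\mu v_i-\frac{\mu^2}2+o(1).
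\]
Compare $\D$ with each of $\D\cup\{l\}$ and $\D\setminus\{j\}$. The two changes in the log-prior are opposite. The two changes in the log-posterior therefore sum to
\[
\mu(v_l-v_j-\mu)+o(1)>0 .
\]
One of these two sets has larger posterior probability than $\D$, which proves (b). \qed

\end{document}
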